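\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\PT}{\tilde{\mathsf{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CS}{C_{\rm SR}}
\newcommand{\CR}{C_{\rm RD}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{On the Capacity-Achieving Constellation of the Gaussian Two-Hop Half-Duplex Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of the two-hop half-duplex (HD) relay channel with additive white Gaussian noise (AWGN) links and average power constraints is attained by a relay input with infinitely many mass points. So far, these points have only been located numerically. In this paper, we show that, for every fixed pair of signal-to-noise ratios (SNRs), their amplitudes grow geometrically: $x_{k+1}=rx_k+\kappa+o(1)$ as $k\to\infty$, where $r>1$ and $\kappa$ are explicit functions of the normalized minimum mean-square error (MMSE) at the destination. Moreover, the points never split, merge, appear, or vanish as the SNRs vary. We then find the exact leading exponent of the rate lost by a relay with $K$ amplitudes. The loss is doubly exponentially small in $K$, whereas it is only exponentially small on the ordinary AWGN channel. The results hold for real and complex signals and for switching slots of any fixed length. They follow from a general theorem on rotationally invariant inputs with locally finitely many amplitudes which satisfy the optimality conditions of a power constraint outside a ball. As an example, we show that the optimal input of a real full-duplex relay with Gaussian residual self-interference is either Gaussian or an infinite, asymptotically geometric constellation.
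\end{abstract}

\section{Introduction}

In the two-hop relay channel, a source can reach its destination only through a relay. If the relay is HD, it has to be silent in order to listen. Kramer \cite{kramer} observed that the pattern of silences can carry information and that the capacity follows from the theory of degraded relay channels \cite{cover}. For AWGN links, Cardone \emph{et al.} \cite{cardone} identified the unknown optimal input as the obstacle to evaluating this capacity. Zlatanov, Jamali, and Schober \cite{zjs} reduced the problem to the choice of the relay's input, and gave a coding scheme for it. However, they had to find the mass points of this input by brute-force search, and they doubted that a closed form exists.

The available structural information is due to Zhang, Li, and Guo \cite{zlg}, who studied the AWGN channel with a duty cycle constraint. They proved that the optimal input is unique, symmetric, and discrete, with infinitely many mass points in total and finitely many in each bounded interval. This was applied to the relay in \cite{ext}. These works leave open where the points lie, how probable they are, and how many of them a relay needs. Even less is known for full-duplex (FD) relays with residual self-interference. There, the optimal input is Gaussian or discrete \cite{fd}, and the discrete input has been described as having finitely many points \cite{nordio}.

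Motivated by these questions, in this paper, we determine the asymptotic shape of the optimal constellation at every fixed SNR. One might expect roughly equally spaced points which imitate a Gaussian input. Instead, we show that the amplitudes $x_1<x_2<\cdots$ satisfy
\begin{equation}\label{intro}
\lim_{k\to\infty}\frac{x_{k+1}}{x_k}=r=\frac{\gamma+\mathrm{mmse}}{\gamma-\mathrm{mmse}},
\end{equation}
where $\gamma$ is the relay's average energy and $\mathrm{mmse}$ is the MMSE of its symbol at the destination. We also find the next term of $x_k$ and the decay of the probabilities. As a consequence, the least number of amplitudes which brings the rate within $\epsilon$ of the capacity is
\begin{equation}\label{loglog}
\frac{\log\log(1/\epsilon)}{2\log r}+O(1),\qquad \epsilon\to0 .
\end{equation}
In contrast, the ordinary real AWGN channel, which each hop becomes under a fixed schedule, needs order $\log(1/\epsilon)$ points \cite{wv}. Finally, we show that geometric growth is not peculiar to the HD constraint. For inputs with locally finitely many amplitudes, it is forced by the optimality conditions of a power constraint outside a ball, and the ratio belongs to an explicit discrete family. In particular, the discrete input of the FD relay in \cite{fd} is never finite.

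The closest related analyses concern the peak-constrained channel, whose optimal input is finite \cite{smith}. For that channel, zero counting bounds the number of points \cite{dytso}, points appear and split as the peak grows \cite{liu}, and the size of nearly optimal inputs is studied in \cite{barletta}. Li \cite{li} found the number of points under large peak and average power limits. Our representation of the optimality conditions by two successive heat flows appears in \cite{li}, and the ordering of nodal domains under heat flow is a classical idea of Sturm, see \cite{angenent}. The support here is infinite, so the global zero counts of these works are not available. The main new steps are an inequality which bounds the optimality gap between neighboring amplitudes in terms of a single amplitude, and an energy identity which rules out an asymptotically dense support.

\section{System Model}

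In the following, we define the channel and collect the properties of its optimal input which are needed later. All logarithms are natural.

\subsection{Channel Model}

The relay either listens or transmits during each slot of $d\ge1$ real symbols. The model of \cite{zjs} has $d=1$, complex signaling has $d=2$, and larger $d$ describes slower switching. The noises have unit variance, and source and relay have average powers $P_1>0$ and $P_2>0$ per symbol while active. Hence, a listening slot can carry $\CS=\frac d2\log(1+P_1)$ nats. The destination observes $Y=X+Z$, where $X\in\mathbb R^d$ is the relay's input and $Z\sim\mathcal N(0,I_d)$. For an input law $\PP$, we write $I(\PP)=I(X;Y)$, and $\PP_Y$ and $p_Y$ for the output law and density.

Let $q$ denote the fraction of listening slots. A pair $(q,\PP)$ is \emph{feasible} if $\PP\ge q\delta_0$ and $\E|X|^2\le(1-q)dP_2$. The capacity per slot is
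\begin{equation}\label{cap}
C=\max_{(q,\PP)\ \rm feasible}\min\{q\CS,\ I(\PP)\}.
\end{equation}
For $d=1$, this is \cite[Theorem~1 and Corollary~2]{zjs} with $q=1-P_U$. For $d>1$, we take the same expression, applied to slots, as the definition of $C$.

We denote the density of $\mathcal N(0,tI_d)$ by $\phi_t$, and the scalar standard normal density and tail by $\varphi$ and $Q$. We fix a unit vector $\ee$ and put $Z_1=Z\cdot\ee$. For a radial function $g$ and a scalar $x\geq 0$, $g(x)$ means $g(x\ee)$. The letters $B$ and $\delta$ denote positive constants which may change from line to line.

\subsection{Optimality Conditions}

For a law $\PP$ with finite second moment and constants $c,\lambda$, define
\begin{equation}\label{U}
U(x)=c+\lambda|x|^2-D\big(\mathcal N(x,I_d)\,\|\,\PP_Y\big),\qquad F(y)=e^{c'+\lambda|y|^2}p_Y(y),
\end{equation}
where $c'=c-\lambda d+\frac d2\log(2\pi e)$. Then, $\log F(y)=O(1+|y|^2)$ and
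\begin{equation}\label{UF}
U=\phi_1*\log F .
\end{equation}
Hence, $U$ extends to an entire function. If $U\equiv0$, then $F\equiv1$ and $\PP$ is Gaussian. Moreover, every law $\PT$ with finite second moment satisfies
\begin{equation}\label{golden}
I(\PT)=c+\int\big(\lambda|x|^2-U(x)\big)\,\PT(dx)-D(\PT_Y\|\PP_Y).
\end{equation}
The next lemma is standard. For $d=1$, it is essentially contained in \cite{zlg,ext}.

\begin{lemma}\label{kkt}
The maximum in (\ref{cap}) is attained by a unique pair $(q,\PP)$. The law $\PP$ is rotationally invariant, $\PP(\{0\})=q\in(0,1)$, $\E|X|^2=\gamma:=(1-q)dP_2$, and $C=q\CS=I(\PP)$. There are $c$ and $\lambda\in(0,\frac12)$ such that $U\ge0$, $U(0)>0$, and $U$ vanishes at all non-zero points of the support. Furthermore, there is $c_1>0$ such that every feasible pair satisfies
\begin{equation}\label{gap}
\min\{\tilde q\CS,\ I(\PT)\}\le C-c_1D(\PT_Y\|\PP_Y).
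\end{equation}
\end{lemma}
\begin{IEEEproof}
For fixed $q$, the feasible laws form a convex, weakly compact set on which $I$ is continuous and strictly concave. Thus, $I$ has a unique maximizer there, which is rotationally invariant. The maximum $\CR(q)$ is concave in $q$ and lies between $(1-q)\CR(0)$ and $(1-q)dP_2/2$. Hence, $q\CS=\CR(q)$ for some $q\in(0,1)$. Fix this $q$ and its maximizer $\PP$.

By Lagrange duality, $\PP$ maximizes $I-\lambda\E|X|^2$ among the laws which dominate $q\delta_0$, where $\lambda\ge0$ and $\lambda(\E|X|^2-\gamma)=0$. Differentiating towards $q\delta_0+(1-q)\delta_x$ gives a constant $c$ for which $U\ge0$, with equality on the support of $\PP-q\delta_0$. We have $\lambda>0$, since otherwise (\ref{golden}) would bound $I$ over all inputs. Comparison with $\delta_0$ gives $\lambda\le I(\PP)/\gamma<\frac12$. If $U(0)=0$, then by (\ref{golden}) $\PP$ would be optimal under the power constraint alone, and hence Gaussian. Thus, $U(0)>0$ and $\PP(\{0\})=q$.

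Now, put $\vartheta=U(0)+\lambda dP_2$. For any feasible pair, (\ref{golden}) gives $I(\PT)\le I(\PP)-\vartheta(\tilde q-q)-D(\PT_Y\|\PP_Y)$, while $\tilde q\CS=I(\PP)+\CS(\tilde q-q)$. We average these relations with weights proportional to $\CS$ and $\vartheta$. This proves $C=I(\PP)$, (\ref{gap}) with $c_1=\CS/(\CS+\vartheta)$, and uniqueness.
\end{IEEEproof}

Most of our analysis uses the optimality conditions only outside a ball. We call a rotationally invariant law with finite second moment \emph{admissible} if the following two conditions hold.
\begin{itemize}
\item[1)] The amplitude $|X|$ takes values $x_0<x_1<\cdots$ with probabilities $p_k>0$, and these values have no finite accumulation point.
\item[2)] For some $c\in\mathbb R$, $\lambda\in(0,\frac12)$, and $a\ge0$, we have $U(x)\ge0$ for $x>a$, and $U(x_k)=0$ whenever $x_k>a$.
\end{itemize}
The zeros of $U$ on $[0,\infty)$ are isolated, so the law in Lemma~\ref{kkt} is admissible with $x_0=a=0$. Every admissible law has infinitely many amplitudes, since a bounded support gives $U(x)\sim(\lambda-\frac12)x^2<0$. From now on, $\PP$ is admissible and
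\[
\beta=1-2\lambda\in(0,1),\qquad r=\frac2\beta-1=\frac{1+2\lambda}{1-2\lambda}.
\]

\subsection{The Output Density}

Let $f_j$ be the contribution of amplitude $x_j$ to $F$, and let $F_J=\sum_{j\in J}f_j$. Then, $f_j/F$ is the posterior probability of $x_j$. Completing the square gives
\begin{equation}\label{fj}
f_j(y)=(\mu_j*\phi_{1/\beta})(y)={\rm const}\cdot p_j\,e^{-x_j^2/2-\beta|y|^2/2}\,\Lambda(x_j|y|).
\end{equation}
Here, $\mu_j$ is the uniform measure of mass $w_j=e^{c'}\beta^{-d/2}p_je^{\lambda x_j^2/\beta}$ on the sphere of radius $z_j=x_j/\beta$, and $\Lambda(t)$ is the mean of $e^{t\,\ee\cdot\theta}$ over unit vectors $\theta$. We put $\mu=\sum_j\mu_j$. Note that $\log\Lambda(t)=t+O(\log(2+t))$. Since $\Lambda$ is a power series with non-negative coefficients, $\log\Lambda(e^t)$ is convex, and therefore
\begin{equation}\label{mlr}
t\mapsto\Lambda(ty')/\Lambda(ty)\ \text{ is increasing on $[0,\infty)$ if } 0\le y<y'.
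\end{equation}
The function $V(y)=\log F(y)+\beta|y|^2/2$ is convex. Its gradient is $M(y)=\E[X|Y=y]$, and its Hessian is the conditional covariance of $X$. Since $V$ grows at most quadratically, $M(y)=O(1+|y|)$.

\begin{lemma}\label{basic}
(a) We have $U(x)=\log F(x)+O(1+x)$ and, uniformly in $J$,
\[
\E\log\big(1+F_J(x\ee+Z)\big)=\log\big(1+F_J(x)\big)+O(1+x).
\]
(b) If $U$ has a local maximum at $t>0$, then $|x_j-\beta t|\le B$ for some $j$, where $B$ does not depend on $t$.
\end{lemma}
\begin{IEEEproof}
For (a), it suffices to show that $\log F$ and $\log(1+F_J)$ have gradients $O(1+|y|)$. The first gradient is $M(y)-\beta y$. For the second, use $|\nabla f_j|\le(x_j+|y|)f_j$. The terms with $x_j\le3|y|$ sum to at most $4|y|F_J$. The other terms have $f_j(y)\le Bp_je^{\lambda|y|^2-(x_j-|y|)^2/2}\le Bp_j$, and sum to at most $2B\,\E|X|$.

For (b), we have $\nabla U=0$ and $\Delta U\le0$ at $t\ee$. By (\ref{UF}), this means
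\[
\E M(t\ee+Z)=\beta t\ee,\qquad \E\,{\rm tr}\,\nabla M(t\ee+Z)\le\beta d .
\]
We apply the Gaussian inequality $\E|g(Z)-\E g(Z)|\le\sqrt{\pi/2}\,\E|\nabla g(Z)|$ \cite{pisier} to the components of $M$, whose gradients are bounded by ${\rm tr}\,\nabla M$. This gives $\E|M(t\ee+Z)-\beta t\ee|\le B$. On the other hand,
\[
\min_j|x_j-\beta t|\le\E\big[\,|X-\beta t\ee|\;\big|\;Y=y\big]\le|M(y)-\beta t\ee|+\sqrt{{\rm tr}\,\nabla M(y)}
\]
for every $y$. Averaging over $y=t\ee+Z$ completes the proof.
\end{IEEEproof}

\subsection{Scaling Limits}

Every sequence $L_n\to\infty$ has a subsequence along which two limits exist. First, $V(L_nx)/L_n^2$ converges locally uniformly on $[0,\infty)$ to a convex function $v(x)$. Second, the sets $\{x_j/L_n:j\ge0\}$ converge to a closed set $S$. By this we mean that each point of $S$ is a limit of points $x_{j_n}/L_n$, and that all subsequential limits of such points lie in $S$. We call $(v,S)$ a \emph{scaling limit}. By Lemma~\ref{basic}(a),
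\[
u(x):=v(x)-\frac{\beta x^2}2=\lim_n\frac{\log F(L_nx)}{L_n^2}=\lim_n\frac{U(L_nx)}{L_n^2}.
\]
In particular, $u\ge0$ everywhere and $u=0$ on $S$.

\begin{lemma}\label{scal}
Consider a scaling limit and a point $x>0$.

(a) If $v'(x)$ exists and $\eta>0$, then the indices with $|x_j/L_n-v'(x)|>\eta$ contribute at most a fraction $e^{-\delta L_n^2}$ of $F(L_nx)$, for some $\delta>0$ and all large $n$.

(b) Each one-sided derivative $\xi$ of $v$ at $x$ belongs to $S$ and satisfies $\xi\le x\le r\xi$.
\end{lemma}
\begin{IEEEproof}
By (\ref{fj}) and (\ref{mlr}), for $y'>y$ we have
\[
\sum_{x_j\ge t}\frac{f_j(y)}{F(y)}\le e^{V(y')-V(y)}\,\frac{\Lambda(ty)}{\Lambda(ty')} .
\]
Take $y=L_nx$, $y'=L_n(x+\varepsilon)$, and $t=L_n(v'(x)+\eta)$. The logarithm of the right side is $L_n^2[v(x+\varepsilon)-v(x)-\varepsilon(v'(x)+\eta)+o(1)]$, and the bracket has a negative limit for small $\varepsilon>0$. The small amplitudes are treated in the same way with $y'<y$. This proves (a), and shows that $v'(x)\in S$ wherever it exists. Since $S$ is closed, it also contains the one-sided derivatives. Finally, convexity gives
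\[
\beta\xi^2/2=v(\xi)\ge v(x)+\xi(\xi-x)\ge\beta x^2/2+\xi(\xi-x),
\]
which is equivalent to $(x-\xi)(r\xi-x)\ge0$.
\end{IEEEproof}

\section{The Capacity-Achieving Constellation}

In this section, we state the geometric law, first for the HD relay and then for all admissible laws, and we prove both statements.

\subsection{The Geometric Law}

\begin{theorem}\label{hd}
Fix $d\ge1$ and $P_1,P_2>0$. Let $0=x_0<x_1<\cdots$ be the amplitudes of the optimal relay input in (\ref{cap}), and let $p_k$ be their probabilities. Put $\mathrm{mmse}=\E|X-\E[X|Y]|^2$. Then, $\lambda=\mathrm{mmse}/(2\gamma)$, so that $r$ is the ratio in (\ref{intro}), and the following hold.

(a) Let $\tau=Q^{-1}\big(1/(r+1)\big)$ and $\kappa=(r-1/r)\varphi(\tau)-2\tau$. There is $A>0$ such that, as $k\to\infty$,
\begin{equation}\label{law}
x_k=Ar^k-\frac{\kappa}{r-1}+o(1),\qquad \log p_k=-(\lambda+o(1))\,x_k^2 .
\end{equation}

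(b) The zeros of $U$ on $[0,\infty)$ are exactly $x_1,x_2,\dots$, and $U''(x_k)>0$ for all $k\geq1$. For every $k$, $x_k$ and $p_k$ are continuous functions of $(P_1,P_2)$.
\end{theorem}

For $d=1$, the non-zero mass points are $\pm x_k$, each with probability $p_k/2$. For example, if $\mathrm{mmse}=\gamma/2$, then $r=3$ and $\kappa\approx-0.50$. Part (b) shows that the constellation undergoes no transitions as the SNRs vary, unlike that of the peak-constrained channel \cite{liu}.

\begin{theorem}\label{gen}
For every admissible law, there is an integer $m\ge1$ such that $x_{k+1}/x_k\to r_m$, where $r_m>1$ is the positive root of
\begin{equation}\label{rm}
z^m+z^{m-1}=\frac{2}{1-2\lambda}.
\end{equation}
If $x_0=a=0$, then $m=1$ and $r_m=r$.
\end{theorem}

The proofs occupy the rest of this section. In Section~\ref{sec_order}, we identify the amplitudes which are responsible for the positivity of $U$ between two of its zeros. In Section~\ref{sec_dense}, we show that $U$ reaches quadratic size. Theorems~\ref{gen} and \ref{hd} are then proved in Sections~\ref{sec_gen} and \ref{sec_hd}, respectively.

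\subsection{An Ordering Principle}\label{sec_order}

Put $T_0=1/\beta$ and $T=T_0+1$, and define
\[
G(\cdot,t)=\begin{cases}\log(\mu*\phi_t)&\text{if }0<t\le T_0,\\ \phi_{t-T_0}*\log F&\text{if }T_0<t\le T.\end{cases}
\]
This function is continuous and radial, with $G(\cdot,T_0)=\log F$ and $G(\cdot,T)=U$. We regard it as a function on $[0,\infty)\times(0,T]$ and put $\Omega=\{G>0\}$.

For each $j$ and $L>0$, we have $\mu_j*\phi_t\ge\delta t^{-1/2}$ on the set $\{(y,t):|y-z_j|\le L\sqrt t,\ t\le\varepsilon\}$ if $\varepsilon$ is small, where $\delta$ depends on $j$ and $L$. Hence, for small $\varepsilon$, this set lies in a connected component $\Omega_j$ of $\Omega$, which does not depend on $L$. For $x$ with $U(x)>0$, let
\[
J(x)=\{j:(x,T)\in\Omega_j\}.
\]

\begin{lemma}\label{order}
(a) If $U(x)>0$, then $U(x)\le\E\log(1+F_{J(x)}(x\ee+Z))$. In particular, $J(x)$ is not empty.

(b) If $x<x''<x'$, $U(x)>0$, $U(x')>0$, and $U(x'')\le0$, then every element of $J(x)$ is smaller than every element of $J(x')$.

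Non-emptiness and (b) also hold if $T$ is replaced by any $T'\in(T_0,T)$ and $U$ by $G(\cdot,T')$.
\end{lemma}
\begin{IEEEproof}
Let $W_t$ be a Brownian motion in $\mathbb R^d$, run in the direction of decreasing $t$. Then, $G(W_t,t)$ is a martingale while $t\ge T_0$. Given $W_{T_0}$, the process $e^{G(W_t,t)}-1$ is a martingale for $t\le T_0$.

(a) Let $\Omega'$ be the component containing $(x,T)$. Start from $W_T=x\ee$ and stop when $(|W_t|,t)$ leaves $\Omega'$. At that moment, $G=0$. Hence, $U(x)=\E[\log F(W_{T_0});\text{ not stopped}]$, and it suffices to prove $F(y)\le1+F_{J(x)}(y)$ whenever $(|y|,T_0)\in\Omega'$. Starting from $W_{T_0}=y$, the second martingale gives
\[
F(y)-1\le\sum_j\E\big[(\mu_j*\phi_\varepsilon)(W_\varepsilon);\ (|W_\varepsilon|,\varepsilon)\in\Omega'\big].
\]
The $j$-th term is at most $f_j(y)$. Let $j\notin J(x)$ and $L>0$. For small $\varepsilon$, the event in this term forces $\big||W_\varepsilon|-z_j\big|>L\sqrt\varepsilon$. As the density of $W_\varepsilon$ stays bounded, the term is then at most $Bw_j\Pr\{|Z|>L\}$. Since $L$ is arbitrary, the term tends to zero with $\varepsilon$, and dominated convergence proves (a).

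(b) We use the fact that two paths in a closed rectangle must meet if their endpoints alternate along its boundary. Suppose that a path $\Gamma\subset\Omega$ joins $(x,T)$ to $(x',T)$. Choose $\varepsilon\in(0,T_0)$ below all times on $\Gamma$. Then, every path descending from $(x'',T)$ to time $\varepsilon$ meets $\Gamma$. Start from $W_T=x''\ee$ and stop on $\Gamma$. If the motion reaches time $T_0$ at a point $y$ without being stopped, then all its continuations meet $\Gamma$, and the second martingale gives $F(y)>1$. The first martingale now gives $U(x'')>0$, a contradiction.

Thus, $(x,T)$ and $(x',T)$ lie in different components, and $J(x)$ and $J(x')$ are disjoint. Let $j\in J(x)$ and $j'\in J(x')$. Join $(x,T)$ to $(z_j,0)$ and $(x',T)$ to $(z_{j'},0)$ through their respective components, ending with vertical segments. These paths are disjoint, so $z_j<z_{j'}$.

Neither argument uses the particular value of the terminal time.
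\end{IEEEproof}

For $x_k\ge a$, let $J_k$ be the union of the sets $J(x)$ over all $x\in(x_k,x_{k+1})$ with $U(x)>0$. Such points exist because the zeros of $U$ are isolated. By Lemma~\ref{order}, the sets $J_k$ are finite and non-empty, and $\max J_k<\min J_{k+1}$. Therefore,
\begin{equation}\label{mono}
\min J_k-k\ \text{ is non-decreasing in }k,
\end{equation}
and
\begin{equation}\label{hump}
U(x)\le\E\log\big(1+F_{J_k}(x\ee+Z)\big)\qquad\text{for }x_k\le x\le x_{k+1}.
\end{equation}

\subsection{Exclusion of a Dense Support}\label{sec_dense}

\begin{lemma}\label{dense}
Every admissible law satisfies $\limsup_{x\to\infty}U(x)/x^2>0$.
\end{lemma}
\begin{IEEEproof}
Suppose not. Then, $\log F(y)=o(|y|^2)$ by Lemma~\ref{basic}(a). Every scaling limit has $v'(x)=\beta x$, and hence $S=[0,\infty)$. Therefore, $x_{k+1}/x_k\to1$. Moreover, $F(y)e^{-\varepsilon|y|^2}$ is integrable for all $\varepsilon>0$, so that
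\begin{equation}\label{slow}
\sum_jw_je^{-\varepsilon z_j^2}<\infty\qquad\text{for all }\varepsilon>0.
\end{equation}

\textit{Decay of $U$:} Let $x\in[x_k,x_{k+1}]$ be large, and put $\theta=\beta^{-1/3}>1$. By (\ref{mono}), every $j\in J_k$ satisfies $j\ge k-B$, and hence $z_j\ge\theta^2x$. For $|y|\le\theta x$, this gives $z_j-|y|\ge(1-1/\theta)z_j$. Thus, $F_{J_k}(y)\le Be^{-\delta x^2}$ by (\ref{fj}) and (\ref{slow}). Since $\log(1+F(y))=O(1+|y|^2)$, the event $|x\ee+Z|>\theta x$ also contributes at most $Be^{-\delta x^2}$ to (\ref{hump}). Hence,
\begin{equation}\label{decay}
|U(x)|\le Be^{-\delta x^2}.
\end{equation}

\textit{An energy identity:} Put $s=1/(1-\beta)$ and $\sigma=s-1=\beta s$. By (\ref{U}), $p_Y=c_0F\phi_s$ for a constant $c_0$. Define the measure $\rho$ by $\PP=c_0\phi_\sigma\rho$. Its mass at amplitude $x_j$ is a constant multiple of $w_j$, so $\int e^{-\varepsilon|x|^2}\rho(dx)<\infty$ for all $\varepsilon>0$. For $w,x,y\in\mathbb R^d$, we have
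\[
\phi_\sigma(x-\beta w)\,\phi_1(y-x)=\phi_s(y-\beta w)\,\phi_\beta\big(x-\beta(y+(1-\beta)w)\big).
\]
The case $w=0$ shows that $\int\phi_\beta(x-\beta y)\rho(dx)=F(y)$. Now, multiply the displayed equation by $\log F(y+\zeta)$, where $\zeta\in\mathbb R^d$, and integrate with respect to $dy$ and $\rho(dx)-dx$. All integrals converge absolutely. With $N\sim\mathcal N(0,sI_d)$, we obtain
\begin{equation}\label{energy}
\int\phi_\sigma(x-\beta w)\,U(x+\zeta)\,\big(\rho(dx)-dx\big)=\E\big[(F(w+N)-1)\log F(\beta w+\zeta+N)\big].
\end{equation}

For $g\ge0$, define the \emph{spread} $\omega(g)=\inf\{t>0:\int g(y)e^{|y|^2/(2t)}dy<\infty\}$. Gaussian integration shows that $\omega(g*\phi_t)=\omega(g)+t$ unless $g=0$ almost everywhere. Multiplying $g$ by a locally bounded factor $e^{o(|y|^2)}$ does not increase its spread. Let $h=(F-1)\log F$, which is non-negative and not identically zero. Then, using (\ref{decay}),
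\[
\omega_U:=\omega(|U|*\phi_\sigma)=\omega(|U|)+\sigma<\infty,\qquad \omega_h:=\omega(h*\phi_s)\ge s .
\]
Two choices of $\zeta$ in (\ref{energy}) will give contradictory inequalities between these spreads.

\textit{First choice:} For $\zeta=(1-\beta)w$, we get
\[
(h*\phi_s)(w)\le\int\phi_\sigma(x-\beta w)\,\big|U(x+(1-\beta)w)\big|\,\big(\rho(dx)+dx\big).
\]
Let $t>\omega_U$. Multiply by $e^{|w|^2/(2t)}$, integrate over $w$, and replace the variable $w$ by $y=x+(1-\beta)w$. Completing the square turns the right side into
\[
{\rm const}\cdot\int|U(y)|\,e^{\frac{|y|^2}{2(t-\sigma)}}\int e^{-\theta_1|x-\theta_2y|^2}\big(\rho(dx)+dx\big)\,dy,
\]
with constants $\theta_1>0$ and $\theta_2$. For $0<2\varepsilon\le\theta_1$, the inner integrand is at most $e^{-\varepsilon|x|^2+2\varepsilon\theta_2^2|y|^2}$. Since $t-\sigma>\omega(|U|)$, a small $\varepsilon$ shows that the double integral is finite. Hence, $\omega_h\le\omega_U$.

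\textit{Second choice:} Let $\zeta=0$ and $w=y/\beta$. Outside the ball of radius $a$, $U$ is non-negative and vanishes $\rho$-almost everywhere. Thus, (\ref{energy}) and the Cauchy--Schwarz inequality give, for $|y|\ge a$,
\[
(|U|*\phi_\sigma)(y)\le Be^{-(|y|-a)^2/(2\sigma)}+\sqrt{H(y/\beta)H(y)},
\]
where $H=\big((F-1)^2+(\log F)^2\big)*\phi_s$. The elementary bound $(F-1)^2+(\log F)^2\le(2+F+|\log F|)\,h$ shows that $\omega(H)\le\omega_h$. Applying the Cauchy--Schwarz inequality again, the square root has spread at most $2\omega_h/(1+\beta^{-2})$. Since $\sigma<s\le\omega_h<\infty$, we conclude that
\[
\omega_U\le\max\Big\{\sigma,\ \frac{2\beta^2}{1+\beta^2}\,\omega_h\Big\}<\omega_h ,
\]
which contradicts the first inequality.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{gen}}\label{sec_gen}

\textit{One amplitude per interval:} In a scaling limit, take a point $x$ at which $u(x)>0$ and $\xi=v'(x)$ exists. Define $k_n$ by $L_nx\in[x_{k_n},x_{k_n+1})$. By (\ref{hump}) and Lemma~\ref{basic}(a), the indices in $J_{k_n}$ contribute a fraction $e^{-o(L_n^2)}$ of $F(L_nx)$. By Lemma~\ref{scal}(a), there are indices $j_n\in J_{k_n}$ with $x_{j_n}/L_n\to\xi$. Since $\xi\le x$ and $u(\xi)=0$, we have $\xi<x$, and hence $j_n\le k_n$ for large $n$.

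By Lemma~\ref{dense}, such a limit and such a point exist. Thus, $\min J_k\le k$ for infinitely many $k$. By (\ref{mono}), $\min J_k-k$ is eventually equal to a constant $1-m\le0$. Since the sets $J_k$ are ordered,
\begin{equation}\label{single}
J_k=\{k-m+1\}\qquad\text{for all large }k.
\end{equation}
If $x_0=a=0$, then (\ref{mono}) starts from $\min J_0\ge0$. In this case, $m=1$ and $J_k=\{k\}$ for all $k\ge0$.

\textit{Arches:} In any scaling limit, call a component $(b,b')$ of $\{u>0\}$ an \emph{arch}. By Lemma~\ref{scal}(b), $S$ meets every interval $[x/r,x]$, so $0<b<b'<\infty$. An arch contains no point of $S$. Hence, any two of its points have the same $k_n$ for large $n$. By (\ref{single}), $v'$ has the constant value $\xi=\lim x_{k_n-m+1}/L_n$ on the arch. We call $\xi$ its \emph{slope}. It follows that
\begin{equation}\label{arch}
u(x)=\frac\beta2(x-b)(b'-x)\ \text{ on }[b,b'],\qquad \xi=\frac\beta2(b+b'),\qquad \#\big(S\cap(\xi,b')\big)\le m-1 .
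\end{equation}
The last bound holds because points of $S\cap(\xi,b')$ can only arise from the indices $k_n-m+2,\dots,k_n$.

Since $u\ge0$, we have $v'(b'+)\ge\beta b'>\xi$. Suppose that $v'(b'+)=\beta b'$. Then, $v'(x+)>\beta b'$ for all $x>b'$, as otherwise $u(x)<0$. These values belong to $S$ and accumulate at $\beta b'\in(\xi,b')$, which contradicts (\ref{arch}). Thus, $u'(b'+)>0$, and a new arch with a larger slope starts at $b'$. Its index $k_n$ is therefore larger, and so $b'\in S$.

The endpoints of successive arches cannot converge to a finite limit $b_\infty$. Indeed, the slopes would tend to $\beta b_\infty<b_\infty$, and the count in (\ref{arch}) would be unbounded. Hence, adjacent arches cover the whole half-line to the right of any point at which $u>0$.

\textit{Arches at every scale:} Suppose that $u>0$ somewhere in $(0,r]$. Let $x\ge r^2$ lie in a closed arch $[b,b']$ with slope $\xi$. By Lemma~\ref{scal}(b), $[\xi,b']\subset[x/r,rx]$. By (\ref{arch}), this interval has length at least $(1-\beta)b'$ and is a union of at most $m$ closed arches. The longest of them gives
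\begin{equation}\label{height}
\max_{x/r\le y\le rx}\frac{u(y)}{y^2}\ge\delta_0:=\frac{\beta(1-\beta)^2}{8m^2}.
\end{equation}
Put $\Theta(L)=\max_{L/r\le y\le rL}U(y)/y^2$. By Lemma~\ref{dense}, we can fix $\delta_1>0$ smaller than both $\delta_0$ and $\limsup\Theta$. For all large $L$, the inequality $\Theta(L)\ge\delta_1$ implies $\Theta\ge\delta_1$ on $[r^2L,r^4L]$. Otherwise, a sequence of counterexamples would have a scaling limit which violates (\ref{height}). By induction, $\Theta(L)\ge\delta_1$ for all large $L$.

Consequently, in every scaling limit, $u$ is positive at points arbitrarily close to zero. Thus, $S\setminus\{0\}$ is an increasing sequence $(b_i)_{i\in\mathbb Z}$, and the arches are the intervals $(b_i,b_{i+1})$.

\textit{Absence of clusters:} Write the slope of $(b_i,b_{i+1})$ as $b_{g(i)}$. Then, $g$ is strictly increasing and $i-m+1\le g(i)\le i$. Hence, $g(i)-i$ is monotone and bounded, and $g(i)=g(i-1)+1$ for all but finitely many $i$.

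Call $b_i$ \emph{simple} if a small neighborhood of it contains exactly one point $x_j/L_n$ for all large $n$. We claim that $b_i$ is simple if $g(i)=g(i-1)+1$. Indeed, by (\ref{arch}), $\beta b_i$ lies strictly between $b_{g(i-1)}$ and $b_{g(i)}$, so $\beta b_i\notin S$. If two scaled amplitudes tended to $b_i$ along a subsequence, then $U$ would have a local maximum between them, and Lemma~\ref{basic}(b) would give $\beta b_i\in S$. This proves the claim.

For large $|i|$, the points $b_{g(i)},\dots,b_i$ are therefore all simple. They are the limits of the $m$ scaled amplitudes with indices $k_n-m+1,\dots,k_n$, so $g(i)=i-m+1$. By monotonicity, this holds for all $i$. Hence, all $b_i$ are simple, and (\ref{arch}) becomes
\begin{equation}\label{rec}
b_{i+1}+b_i=\frac2\beta\,b_{i-m+1},\qquad i\in\mathbb Z .
\end{equation}

\textit{Solving the recursion:} The characteristic equation of (\ref{rec}) is (\ref{rm}). The root $r_m$ is simple. Every other root satisfies $|z|^m+|z|^{m-1}>2/\beta$, and hence $|z|>r_m$. For each $i$, the series $\sum_{l\ge0}b_{i+l}z^l$ is a proper rational function whose poles are reciprocals of roots. By Pringsheim's theorem, a power series with non-negative coefficients is singular at the positive point of its circle of convergence. The radius of convergence is thus $1/r_m$, which excludes all other poles. Hence, $b_{i+1}=r_mb_i$.

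Finally, take $L_n$ to be any subsequence of the amplitudes. Since all $b_i$ are simple, we obtain $x_{k+1}/x_k\to r_m$. This completes the proof of Theorem~\ref{gen}.

\subsection{Proof of Theorem~\ref{hd}}\label{sec_hd}

The gradient $\nabla U(x)=\E M(x+Z)-\beta x$ vanishes at all non-zero points of the support. Hence, $\E[X\cdot M(Y)]=\beta\gamma$, which is equivalent to $\mathrm{mmse}=2\lambda\gamma$.

\textit{Probabilities:} By Section~\ref{sec_gen}, the scales $L=x_k$ have a unique scaling limit. In it, $v$ has slope $1/r$ on $(1/r,1)$, and
\begin{equation}\label{vv}
v(t)-t^2/2=-\lambda-(t-1)^2/2,\qquad 1\le t\le r .
\end{equation}
Fix any $t_-\in(1/r,1)$ and $t_+\in(1,r)$. By Lemma~\ref{scal}(a), $F\sim f_{k-1}$ at $t_-x_k$ and $F\sim f_k$ at $t_+x_k$. Inserting the second relation into (\ref{fj}) gives $\log p_k/x_k^2\to v(t_+)-t_++\frac12=-\lambda$.

\textit{Positions:} Put $\ell_j=\log f_j$ and $\Delta_k=x_k-x_{k-1}$. By (\ref{mlr}), $f_j/f_i$ is increasing if $j>i$. Hence, on $[t_-x_k,t_+x_k]$ we have $\log F=\max\{\ell_{k-1},\ell_k\}+O(1)$, and the two functions cross at a point $x_k+\tau_k$. By (\ref{fj}), for $j\in\{k-1,k\}$ and $y,y'=O(x_k)$,
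\begin{equation}\label{ell}
\ell_j(y)-\ell_j(y')=\Big(x_j-\frac\beta2(y+y')\Big)(y-y')+O(\log x_k).
\end{equation}
In particular, $\ell_{k-1}(y)-\ell_k(y)=\Delta_k(x_k+\tau_k-y)+O(\log x_k)$.

For $|z|\le1$, the radius $|(x_k+z)\ee+Z|$ differs from $x_k+z+Z_1$ by $O(1/x_k)$ in mean absolute value. It leaves $[t_-x_k,t_+x_k]$ with probability $O(e^{-\delta x_k^2})$. Therefore, (\ref{UF}) gives, uniformly in $|z|\le1$,
\begin{equation}\label{local}
U(x_k+z)=\ell_k(x_k)+(1-\beta)x_kz+\Delta_k\,\E(\tau_k-z-Z_1)^++O(\log x_k).
\end{equation}
The left side is minimal at $z=0$, and $(1-\beta)x_k/\Delta_k\to1-\beta/2$. Hence, $\psi_k(z)=(1-\beta/2)z+\E(\tau_k-z-Z_1)^+$ satisfies $\psi_k(z)\ge\psi_k(0)-o(1)$ on $[-1,1]$. As $|\psi_k''|\le1$, this forces $\psi_k'(0)=Q(\tau_k)-\beta/2\to0$. Since $\beta/2=1/(r+1)$, we obtain $\tau_k\to\tau$.

Now, $U(x_k)=0$ in (\ref{local}) yields
\[
\frac{\ell_k(x_k)}{\Delta_k}\to-\E(\tau-Z_1)^+,\qquad \frac{\ell_{k-1}(x_k)}{\Delta_k}\to-\E(Z_1-\tau)^+ .
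\]
On the other hand, (\ref{ell}) gives $\ell_k(x_{k+1})-\ell_k(x_k)=-\frac\beta2(x_{k+1}-rx_k)\Delta_{k+1}+O(\log x_k)$. Dividing by $\Delta_{k+1}\sim r\Delta_k$, we find
\[
\frac\beta2(x_{k+1}-rx_k)\to\E(Z_1-\tau)^+-\frac1r\E(\tau-Z_1)^+=\Big(1-\frac1r\Big)\varphi(\tau)-\beta\tau=\frac\beta2\kappa .
\]
Thus, $y_k=x_k+\kappa/(r-1)$ satisfies $y_{k+1}=ry_k+o(1)$. Summing the increments of $y_kr^{-k}$ shows that this sequence has a limit $A$ and that $y_k=Ar^k+o(1)$. Since $x_k\to\infty$, we have $A>0$. This proves (a).

\textit{Zeros of $U$:} Recall that $J_k=\{k\}$ for all $k\geq0$. By Lemma~\ref{order}, a zero of $U$ in $(x_k,x_{k+1})$ would give two disjoint non-empty subsets of $J_k$, which is impossible.

Suppose next that the zero $x_k$ has order $2l\ge4$. Near $(x_k,T)$, the function $G$ is smooth and satisfies $2\partial_tG=\partial_x^2G+\frac{d-1}x\partial_xG$. Taylor's formula gives
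\[
G(x_k+z\sqrt\varepsilon,\,T-\varepsilon)=\frac{U^{(2l)}(x_k)}{(2l)!}\,\varepsilon^l\,{\rm He}_{2l}(z)+o(\varepsilon^l),
\]
where the Hermite polynomial ${\rm He}_{2l}$ has $2l$ simple real zeros. Hence, for small $\varepsilon$, $G(\cdot,T-\varepsilon)$ has signs $-,+,-$ at three points close to $x_k$. Fix $x\in(x_{k-1},x_k)$ and $x'\in(x_k,x_{k+1})$. For small $\varepsilon$, the vertical segments over $x$ and $x'$ between times $T-\varepsilon$ and $T$ lie in $\Omega$. So, for terminal time $T-\varepsilon$, we still have $J(x)=\{k-1\}$ and $J(x')=\{k\}$. By Lemma~\ref{order}, the positive point near $x_k$ then has an index strictly between $k-1$ and $k$. This contradiction shows that $U''(x_k)>0$.

\textit{Continuity:} Consider a sequence of power pairs converging to $(P_1,P_2)$, with optimal pairs $(q_n,\PP_n)$ and functions $U_n$. Rescaling $\PP$ shows that the lower limit of their capacities is at least $C$. Every weak limit point of $(q_n,\PP_n)$ is thus feasible and optimal, so $\PP_n\to\PP$ weakly by uniqueness.

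The logarithms of the output densities converge pointwise under a common quadratic bound. Hence, the divergence term in (\ref{U}) converges locally uniformly with all its derivatives. Each $x_k$ is a limit of amplitudes of $\PP_n$. The equations $U_n=0$ at amplitudes tending to $x_1$ and $x_2$ show that the constants $c$ and $\lambda$ converge as well. Thus, $U_n\to U$ locally in $C^2$. On a bounded interval and for large $n$, $U_n$ therefore has zeros only near the points $x_k$. It is non-negative and strictly convex there, so it has exactly one zero near each of them. Consequently, the $k$-th amplitude and its probability converge. This completes the proof of Theorem~\ref{hd}.

\section{Capacity With Finite Constellations}

In this section, we determine how much rate the relay loses if it has only finitely many amplitudes.

\subsection{The Rate Loss}

Let $C_K$ be the supremum of the rate in (\ref{cap}) over the feasible pairs for which $|X|$ takes at most $K$ non-zero values. For $d=1$, the relay then has at most $2K$ symbols besides silence. For $d\ge2$, the direction of $X$ is not restricted.

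\begin{theorem}\label{fin}
For fixed $d\ge1$ and $P_1,P_2>0$, and as $K\to\infty$,
\begin{equation}\label{loss}
\log\frac1{C-C_K}=(\lambda+o(1))\,x_{K+1}^2=(\lambda A^2+o(1))\,r^{2K+2}.
\end{equation}
In particular, the least $K$ with $C_K\ge C-\epsilon$ is given by (\ref{loglog}).
\end{theorem}
\begin{IEEEproof}
The upper and lower bounds on $C-C_K$ are proved in Sections~\ref{sec_ach} and \ref{sec_con}, respectively. The remaining claims follow from (\ref{law}).
\end{IEEEproof}

\subsection{Achievability}\label{sec_ach}

Form $\PT$ from $\PP$ by moving the mass $\varepsilon_K=\sum_{j>K}p_j$ uniformly to amplitude $x_1$. The pair $(q,\PT)$ is feasible, and $\int U\,d\PT=\int U\,d\PP$. Since $\PT\le(1+\varepsilon_K/p_1)\PP$, we have $D(\PT_Y\|\PP_Y)\le\varepsilon_K/p_1$. Hence, (\ref{golden}) and (\ref{law}) give
\[
C-C_K\le\sum_{j>K}p_j\Big(\lambda x_j^2+\frac1{p_1}\Big)=e^{-(\lambda+o(1))x_{K+1}^2}.
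\]

\subsection{Converse}\label{sec_con}

Put $\bar x_j=(x_j+x_{j+1})/2$. A law with at most $K$ non-zero amplitudes has no amplitude in one of the intervals $(\bar x_{j-1},\bar x_j)$, $1\le j\le K+1$. Let $D_j$ be the infimum of $D(\PT_Y\|\PP_Y)$ over all laws $\PT$ with no amplitude in the $j$-th interval. By (\ref{gap}),
\[
C-C_K\ge c_1\min_{1\le j\le K+1}D_j .
\]
Each $D_j$ is positive. Indeed, if the divergence tends to zero, then the characteristic functions of the inputs converge, so $\PT\to\PP$ weakly, whereas $\PP$ charges the open interval. Thus, it suffices to prove $D_j\ge e^{-(\lambda+o(1))x_j^2}$ as $j\to\infty$.

Let $\PT$ have no amplitude in the $j$-th interval, and write $D=D(\PT_Y\|\PP_Y)$. Let $\Psi(t)$ and $\tilde\Psi(t)$ be the probabilities of $|Y|\ge tx_j$ under $\PP$ and $\PT$, respectively. The squared Hellinger distance is at most $D$, so
\begin{equation}\label{hell}
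\Psi\le2\tilde\Psi+2D,\qquad\tilde\Psi\le2\Psi+2D .
\end{equation}
We have $p_Y(y)={\rm const}\cdot e^{V(y)-|y|^2/2}$. The function $v(t)-t^2/2$ is non-increasing by Lemma~\ref{scal}(b), and $Y$ has sub-Gaussian tails by (\ref{law}). Therefore, (\ref{vv}) gives
\begin{equation}\label{tail}
\Psi(t)=e^{-(\lambda+(t-1)^2/2+o(1))x_j^2},\qquad 1\le t<r .
\end{equation}

Fix $\eta>0$ with $1+2\eta<(1+r)/2$, and put $\delta_2=(1-1/r)/2$. First, consider inputs with $|x|\le\bar x_{j-1}=(1-\delta_2+o(1))x_j$. For $t\in\{1,1+\eta\}$, the probability of $|x+Z|\ge tx_j$ equals $e^{-(tx_j-|x|)^2/2+o(x_j^2)}$, uniformly in $x$. Second, for inputs with $|x|\ge\bar x_j$ and large $j$, the probability of $|x+Z|\ge(1+2\eta)x_j$ is at least $1/2$. Since $\PT$ has no other inputs,
\[
\tilde\Psi(1+\eta)\le\tilde\Psi(1)\,e^{-(\eta^2/2+\delta_2\eta-o(1))x_j^2}+2\tilde\Psi(1+2\eta).
\]
Inserting (\ref{hell}) and (\ref{tail}), we obtain $\Psi(1+\eta)\le o(\Psi(1+\eta))+14D$, uniformly in $\PT$. Hence, $D_j\ge e^{-(\lambda+\eta^2/2+o(1))x_j^2}$. Letting $\eta\to0$ completes the converse.

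\section{Application Examples: Duty Cycle and Self-Interference}

In this section, we apply Theorems~\ref{hd} and \ref{gen} to two related real channels, i.e., $d=1$.

\subsection{Duty Cycle Constraint}

\begin{corollary}
Let $q\in(0,1)$ and $\gamma>0$. The capacity-achieving input of the AWGN channel under the constraints $\Pr\{X=0\}\ge q$ and $\E X^2\le\gamma$, studied in \cite{zlg}, satisfies (\ref{intro}) and (\ref{law}).
\end{corollary}
\begin{IEEEproof}
Choose $P_2=\gamma/(1-q)$, and choose $P_1$ such that $q\CS=\CR(q)$. By the proof of Lemma~\ref{kkt}, the input in question is then optimal in (\ref{cap}).
\end{IEEEproof}

\subsection{FD Relaying With Residual Self-Interference}

In the model of \cite{fd}, a relay which sends $x$ keeps listening, but it suffers additional Gaussian noise of variance $\alpha x^2$. The source knows $x$ and uses power $P_{\rm S}(x)\ge0$. With unit receiver noise variances, the capacity found in \cite{fd} can be written as
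\begin{equation}\label{fdcap}
\max_{\PP,\,P_{\rm S}}\ \min\Big\{\E\,\frac12\log\Big(1+\frac{P_{\rm S}(X)}{1+\alpha X^2}\Big),\ I(\PP)\Big\},
\end{equation}
subject to $\E P_{\rm S}(X)\le P_1$ and $\E X^2\le P_2$.

\begin{corollary}
Let $\alpha,P_1,P_2>0$. Every relay input which attains (\ref{fdcap}) is either Gaussian, or symmetric and discrete with infinitely many mass points. In the second case, $x_{k+1}/x_k\to r_m$ for some $\lambda\in(0,\frac12)$ and some integer $m\ge1$.
\end{corollary}
\begin{IEEEproof}
The problem is concave in the pair of measures $(\PP,P_{\rm S}\PP)$, and its constraints are strictly feasible. Hence, there are multipliers $\theta\in[0,1]$ and $\nu_1,\nu_2\ge0$ such that $\PP$ maximizes $(1-\theta)I(\PP)+\E[g(X)-\nu_2X^2]$, where
\[
g(x)=\sup_{p\ge0}\Big[\frac\theta2\log\Big(1+\frac p{1+\alpha x^2}\Big)-\nu_1p\Big],
\]
and $P_{\rm S}(X)$ attains this supremum almost surely. If $\theta>0$, then $\nu_1>0$, since $g$ must be finite. By water-filling, there are two cases. Either $g\equiv0$, or $\theta>0$ and $g$ is positive exactly on an interval $(-a,a)$. In the latter case, $g$ is strictly decreasing on $[0,a]$ and agrees there with
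\[
g_0(x)={\rm const}+\nu_1\alpha x^2-\frac\theta2\log(1+\alpha x^2).
\]
If $\theta=1$, these cases give $P_{\rm S}=0$ and $\PP=\delta_0$, respectively, and hence zero rate. Therefore, $\theta<1$.

Put $\lambda=\nu_2/(1-\theta)$. We have $\lambda>0$ because $I$ is unbounded and $g\geq0$. Comparison with $\delta_0$ gives $\lambda\le I(\PP)/\E X^2<\frac12$. By strict concavity, $\PP$ is symmetric. If $g\equiv0$, then $\PP$ is Gaussian. Otherwise, the optimality condition reads $U\ge g/(1-\theta)$ for a suitable $c$, with equality on the support. Since $U$ is entire and $g_0$ has no entire extension, the support has finitely many points in $[-a,a]$. Outside this interval, it consists of zeros of $U$, which are isolated because $U(0)>0$. Thus, $\PP$ is admissible, and Theorem~\ref{gen} applies.
\end{IEEEproof}

\section{Conclusions}

We have shown that the capacity-achieving constellation of the Gaussian two-hop HD relay channel is asymptotically geometric, with a ratio and an offset determined by the normalized MMSE at the destination, and that it deforms without transitions as the SNRs vary. As a result, the rate lost with $K$ amplitudes is doubly exponentially small, and truncating the optimal constellation attains the best leading exponent. A geometric law also holds for the non-Gaussian optimal inputs of the FD relay with Gaussian residual self-interference. Our asymptotic statements are for fixed SNRs. We have not determined the constant $A$ in (\ref{law}), the index from which (\ref{law}) becomes accurate, or the integer $m$ for the FD relay.

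\end{document}
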